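\documentclass[prl,aps,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dg}{^\dagger}
\newcommand{\erf}[1]{Eq.~(\ref{#1})}
\renewcommand{\section}[1]{\medskip{\em #1}.---}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Rapid Purification Needs Feedback When a Second, Random Observable Is Monitored}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Open-loop control with quantum filtering can replace feedback in the rapid purification of a system whose $J_z$ is monitored. We prove that a second, random observable makes this impossible. A $D$-level system starts maximally mixed and is controlled by arbitrary unitaries, without ancillas, while $J_z/D$ and $gY$ are efficiently monitored. Here $g>0$ is any fixed number and $Y$ is a known matrix drawn from the Gaussian unitary ensemble. Feedback purifies the state in time $\Theta(\ln D)$. With probability tending to one over $Y$ as $D\to\infty$, every open-loop control, even one tailored to $Y$, lowers the mean entropy by only $O(\ln^2T)$ in time $T\ge\ln D$. It therefore needs time $\exp[\Omega(\sqrt{\ln D})]$ to purify. For such $Y$, $\Theta(\ln\ln D)$ rounds of instantaneous feedback are necessary and sufficient for purification in time $O(\ln D)$.
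\end{abstract}

\maketitle

A continuously monitored quantum system becomes purer as its record accumulates, and unitary control can accelerate the process. The first protocols used feedback \cite{Jac03,ComJac06,CWJ08}, and so required a loop faster than the system. Combes, Wiseman and Scott \cite{CWS} found that the loop can be dispensed with. They applied random unitaries or permutations chosen in advance, processed the record separately, and left one conditional unitary to the end. With $J_z$ monitored, their speed-ups scale with the dimension like those of Refs.~\cite{ComJac06,CWJ08}. Similar conclusions hold for the readout of a register, where the monitored observables commute \cite{CDW15,Til16}. Reference~\cite{CWS} left open whether the method extends to other measurement models.

The underlying question is whether feedback is ever indispensable for purifying a large system quickly. Bounds on feedback protocols \cite{CWJO10}, results for a qubit with several detectors \cite{RCMW12}, and convergence rates for a fixed measurement \cite{BAGG26} do not decide it. Random dynamics is known to purify slowly \cite{GulHus20,FHH21,DLNZ23}, and there are related arguments for generic many-body dynamics \cite{Cao25}. But a controller chooses the dynamics, and a good choice can be exponentially faster than a Haar-random one. To show that feedback is needed, one must exclude every time-dependent Hamiltonian, of any strength, designed with full knowledge of the measurement.

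Here we do so for the model of Ref.~\cite{CWS} with one additional observable, drawn at random and monitored at any fixed relative strength. The extra detector does no harm when feedback is available, and purification takes time $\Theta(\ln D)$. Without feedback, the time needed exceeds every power of $\ln D$. To our knowledge this is the first superpolynomial separation, in the number of qubits, between feedback and all open-loop protocols for rapid purification. We also determine how often the record must be consulted to restore logarithmic time. The single conditional step of Ref.~\cite{CWS} must be replaced by $\Theta(\ln\ln D)$ of them.

We begin with the filtering equations and with benchmarks for what control can achieve. We then prove the bound on open-loop control, which is the main result. Next we count rounds of feedback, and we close with the questions that remain.

\section{Quantum Filtering}
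Let $X=J_z/D$, whose eigenvalues $x_1,\dots,x_D$ are spaced by $1/D$. Let $Y$ be Hermitian with probability density proportional to $\exp(-D\,\Tr Y^2/2)$. It is drawn once and is known to the controller. ``With high probability'' means with probability over $Y$ tending to one as $D\to\infty$. We write $\|\cdot\|_p$ for the Schatten norms and put $\|Z\|=\|Z\|_2/\sqrt D$. We always assume $\|Y\|_\infty\le3$, which holds with high probability.

The monitored observables are $X_1=X$ and $X_2=gY$, so $\sum_j\|X_j\|_\infty^2\le v\equiv1+9g^2$. The letters $C$ and $c$ denote positive constants that depend only on $g$, and $D$ is taken sufficiently large in terms of $g$.

A control is a unitary-valued process $U(t)$ on $\mathbb C^D$, progressively measurable with respect to the record and an independent random seed. This covers pulses and arbitrary Hamiltonians. Put $\check X_j(t)=U\dg(t)X_jU(t)$. With the measurement rate of Ref.~\cite{CWS} set by $2\gamma=1$, the conditional state obeys \cite{WisMil09}
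\begin{equation}
d\rho=\sum_j\Big(-\tfrac12[\check X_j,[\check X_j,\rho]]\,dt+\big(\{\check X_j,\rho\}-2\,\Tr[\check X_j\rho]\,\rho\big)\,dw_j\Big).
\end{equation}

A control is \emph{open-loop} if it does not depend on the record. It has \emph{$r$ rounds} if there are fixed times $0=t_0<\dots<t_r=T$ such that on $[t_i,t_{i+1})$ it uses only the record up to $t_i$. One round is thus open-loop control.

Let $\E$ denote the average over records and seeds. A final conditional unitary prepares a pure target with mean fidelity $\E\lambda_{\max}(\rho_T)$, and we say that a protocol \emph{purifies} if this is at least $1/2$. We measure progress by $\N(\rho)=\ln D-S(\rho)$, where $S$ is the von Neumann entropy. Fano's inequality gives
\begin{equation}\label{fano}
\N(\rho)\ge\lambda_{\max}(\rho)\ln D-\ln2 .
\end{equation}

We use the linear form of the filter \cite{WisMil09}. Let $\EE$ be the average under which the records $y_j$ are independent Wiener processes, and define
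\begin{equation}
dM_{t,s}=\sum_j\big(-\tfrac12\check X_j^2\,dt+\check X_j\,dy_j\big)M_{t,s},\qquad M_{s,s}=I .
\end{equation}
Set $\sigma_t=M_{t,0}\rho_0M_{t,0}\dg$. Then $\rho_t=\sigma_t/\Tr\sigma_t$, and $\E f(\rho_t)=\EE f(\sigma_t)$ whenever $f$ is homogeneous of degree one. It\^o's rule gives three facts.

(F1) $d(M\dg M)=2\sum_jM\dg\check X_jM\,dy_j$, so $M\dg M$ is a martingale with mean $I$. Since $\sigma_t$ has the spectrum of $\sqrt{\rho_0}M\dg M\sqrt{\rho_0}$, the mean $\EE f(\sigma_t)$ is nondecreasing for convex, homogeneous, unitarily invariant $f$. This applies to the homogeneous extension of $\N$.

(F2) The drift of $\Tr\sigma^2$ is $4\sum_j\Tr[\check X_j\sigma\check X_j\sigma]\le4v\,\Tr\sigma^2$. Hence for $\sigma\ge0$ determined by time $s$,
\[
\EE\|M_{t,s}\sigma M_{t,s}\dg\|_2\le e^{2v(t-s)}\,\EE\|\sigma\|_2 .
\]

(F3) For a deterministic control, propagators over disjoint intervals are independent. The mean $Z_t=\EE M_{t,s}ZM_{t,s}\dg$ obeys $\dot Z_t=-\frac12\sum_j[\check X_j,[\check X_j,Z_t]]$, so the map $Z\mapsto Z_t$ is positive and fixes $I$.

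For real $R>0$, let $F_R(\sigma)$ be the sum of the $\lfloor R\rfloor$ largest eigenvalues of $\sigma\ge0$. It is monotone and subadditive, and $F_R(\sigma)\le\sqrt R\,\|\sigma\|_2$. Let $d_R(Z)$ be the $\|\cdot\|$-distance from $Z$ to the matrices of rank at most $R$. Singular values beyond the first $\lfloor R\rfloor$ are at most $\|Z\|_1/R$, so
\begin{equation}\label{tail}
d_R(Z)^2=\|Z\|^2-F_R(ZZ\dg)/D\le\|Z\|_1^2/(RD).
\end{equation}

\section{Benchmarks}
We first record what the strategies of Ref.~\cite{CWS} achieve in this model, with and without the help of feedback. Let $\Phi(\sigma)=(\Tr\sqrt\sigma)^2-\Tr\sigma$. Every state satisfies $S\le\ln(1+\Phi)$ and $\lambda_{\max}\ge1/(1+\Phi)$.

\begin{theo}\label{t1}
Let $g\ge0$, $\|Y\|_\infty\le3$ and $\rho_0=I/D$. In (i) and (ii), pulses are applied at intervals $\delta t$, and $o(1)$ refers to $\delta t\to0$ at fixed $D$ and $T$.

(i) There is a feedback protocol with $\E\Phi(\rho_T)\le De^{-T/12}+o(1)$. If $g=0$, open-loop random permutations achieve the same bound.

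(ii) Open-loop Haar-random pulses give $\E\Phi(\rho_T)\le12D/T+o(1)$.

(iii) Every control satisfies $\E\lambda_{\max}(\rho_T)\le e^{2vT}/\sqrt D$.
\end{theo}

\begin{proof}
Let $s_a^2>0$ be the eigenvalues of $\sigma_t$, and write a monitored observable $W$ in the eigenbasis of $\sigma_t$. By (F1) and the polar decomposition of $M$, the eigenvalues move as under a perturbation with entries $2s_as_bW_{ab}\,dy$. Second-order perturbation theory gives the contribution
\[
d\,\Tr\sqrt\sigma=\sum_as_aW_{aa}\,dy-\sum_{a,b}|W_{ab}|^2\frac{s_as_b}{s_a+s_b}\,dt .
\]
So $f(t)=\E\Phi(\rho_t)$ obeys $\dot f=-\sum_j\E\,\Gamma(\rho_t,\check X_j)$, where
\[
\Gamma(\rho,W)=\frac12\sum_{a,b}s_as_b(W_{aa}-W_{bb})^2+2\Big(\sum_as_a\Big)\sum_{a\ne b}|W_{ab}|^2\frac{s_as_b}{s_a+s_b}\ge0
\]
and the $s_a^2$ now denote the eigenvalues of $\rho$. Drop the term $j=2$. The function $\Gamma$ extends continuously to the compact set of all states. We may therefore replace $\rho_t$ by its value at the last pulse, with error $o(1)$.

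For (i), let each pulse diagonalize $\rho$ in the eigenbasis of $X$ and then apply a random permutation. For $a\neq b$ the mean of $(W_{aa}-W_{bb})^2$ is $(D+1)/6D$, so $\dot f\le-f/12+o(1)$. If $g=0$ the state stays diagonal and the record is not needed.

For (ii), the Haar mean of $|W_{ab}|^2$ for $a\ne b$ is $\Tr X^2/(D^2-1)=1/12D$. Cauchy--Schwarz gives
\[
\Phi^2=\Big(\sum_{a\ne b}s_as_b\Big)^2\le2\Big(\sum_as_a\Big)\sum_{a\ne b}\frac{s_as_b}{s_a+s_b}.
\]
Hence $\dot f\le-f^2/12D+o(1)$. Part (iii) follows from (F2).
\end{proof}

The purification time with feedback is therefore $\Theta(\ln D)$, and for $g=0$ the same is true without feedback. For any $g$, part (ii) shows that open-loop control can reach $\E\N\ge\ln T-O(1)$ for $1\le T\le D$. This is the behavior familiar from random dynamics \cite{FHH21}.

\section{First result: The Limit of Open-Loop Control}
For $g>0$ no open-loop protocol does much better than random unitaries.

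\begin{theo}\label{t2}
Fix $g>0$. With high probability, the following holds simultaneously for all initial states $\rho_0$, all $T\ge\ln D$ and all open-loop controls:
\begin{equation}\label{main}
\E\,\N(\rho_T)\le C\big[\N(\rho_0)+\ln^2T\big].
\end{equation}
In particular, open-loop purification of $I/D$ takes time at least $\exp(c\sqrt{\ln D})$.
\end{theo}

The reason is the following. Cut the evolution at some time, so that $M=BA$. Without feedback, the past $A$ and the future $B$ are independent. Rapid purification requires $BA$ to have much lower effective rank than either factor, so their singular vectors must be matched for most pairs of records. Permutations achieve this by keeping everything in one basis. But the noise at the cut inserts $X$ or $Y$ between the factors, so $BXA$ and $BYA$ must have low rank too. That would describe $Y$ with too few parameters. Feedback escapes the argument because $B$ can depend on $A$.

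The proof has four lemmas. The first says that the averaged evolution mixes under any control. Its last step is the quantum Cheeger argument of Ref.~\cite{Has07}.

\begin{lemma}\label{gap}
There is $\kappa=\kappa(g)>0$ such that, with high probability, $\|\EE M_{t,s}ZM_{t,s}\dg\|\le e^{-\kappa(t-s)}\|Z\|$ for all deterministic controls and all traceless Hermitian $Z$.
\end{lemma}

\begin{proof}
Let $P$ be a projector of rank $1\le r\le D/2$ with $\|[X,P]\|_2\le10^{-6}\sqrt r$. Cut $\{1,\dots,D\}$ into consecutive blocks of length $h=\lceil D/100\rceil$, with a uniformly random offset. Indices $a,b$ are separated with probability at most $100|x_a-x_b|$. For some offset, the part of $P$ outside the diagonal blocks therefore has squared $\|\cdot\|_2$-norm at most
\[
100\sum_{a,b}|P_{ab}|^2|x_a-x_b|\le100\sqrt r\,\|[X,P]\|_2\le10^{-4}r .
\]
The rank-$r$ projector nearest to the block-diagonal part of $P$ can be taken to be $VV\dg$, where each of the $r$ orthonormal columns of $V$ lies in one block. It is within $0.02\sqrt r$ of $P$.

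There are at most $h\,101^r$ choices of offset and blocks. For each, the admissible $V$ lie in a ball of radius $\sqrt r$ and real dimension at most $2rh$. They thus have a $(\sqrt r/200)$-net of at most $401^{2rh}$ admissible points. We obtain a list of at most $e^{rD/8}$ rank-$r$ projectors, independent of $Y$, such that every $P$ as above is within $0.03\sqrt r$ of a member $P'$.

For fixed $P'$, the variable $D\|[Y,P']\|_2^2$ is $\chi^2$ with $2r(D-r)\ge rD$ degrees of freedom. It is below $rD/4$ with probability at most $e^{-rD/4}$. A union bound over the lists shows that, with high probability, every $P$ as above has $\|[Y,P]\|_2\ge(0.5-6\times0.03)\sqrt r$. So every projector of rank $r\le D/2$ satisfies $\sum_j\|[X_j,P]\|_2^2\ge cr$.

Now work in an eigenbasis of $Z$, with eigenvalues $z_a$, and form the graph with weights $c_{ab}=\sum_j|(X_j)_{ab}|^2$. Its degrees are at most $v$, and each set of $r\le D/2$ vertices has boundary weight at least $cr/2$. The discrete Cheeger inequality gives
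\[
\sum_j\|[X_j,Z]\|_2^2=\sum_{a,b}c_{ab}(z_a-z_b)^2\ge\frac{c^2}{4v}\|Z\|_2^2\equiv2\kappa\|Z\|_2^2 .
\]
This inequality also holds for the rotated observables. By (F3), $\frac d{dt}\|Z_t\|^2=-\sum_j\|[\check X_j,Z_t]\|^2\le-2\kappa\|Z_t\|^2$.
\end{proof}

The second lemma is the parameter count. Its idea comes from Voiculescu's proof that free group factors have no Cartan subalgebra \cite{Voi96}. The difference is that no preferred basis is given here, and we have to build a substitute by sampling records.

\begin{lemma}\label{count}
There is an absolute constant $\epsilon\in(0,1/4)$ such that the following holds with high probability. Let $R',R$ be positive integers with $R'\ln^2D\le R\le D$. Let $A,B$ be any independent random $D\times D$ matrices with
\begin{gather}
\EE\|A\|^2=1,\qquad\|\EE AA\dg-I\|\le\epsilon,\qquad\EE B\dg B=I,\label{iso}\\
\EE F_R(AA\dg)\le\epsilon D,\qquad\EE F_R(B\dg B)\le\epsilon D.\label{spread}
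\end{gather}
Their laws may depend on $Y$. Then $\EE\,d_{R'}(BWA)^2>\epsilon$ for at least one $W\in\{I,X,Y\}$.
\end{lemma}

\begin{proof}
Call $Y$ bad if $\|Y\|_\infty\le3$ and some such $A,B,R,R'$ make all three averages at most $\epsilon$. In this proof $C$ is absolute and independent of $\epsilon$.

\emph{Sampling.} Let $Y$ be bad. Remove the $R$ largest singular values of $A$ to get $A'=A\Pi_A$, with $\Pi_A$ a projector. The matrix $\Sigma=\EE AA\dg-\EE A'A'^\dagger$ satisfies $0\le\Sigma\le\EE AA\dg$ and $\Tr\Sigma\le\epsilon D$. So $\|\Sigma\|^2\le\epsilon+\epsilon\|\Sigma\|$, and hence $\|\EE A'A'^\dagger-I\|\le3\sqrt\epsilon$.

Draw $A$ from its law reweighted by $\|A\|^2$, and set $\mathsf a=A'G/\|A\|$. Here $G$ is an independent $D\times R$ matrix of independent complex Gaussians of variance $1/R$. The mean of $\mathsf a\mathsf a\dg$ is $\EE A'A'^\dagger$. The matrix $H=A'^\dagger A'/\|A\|^2$ has $\Tr H\le D$ and $\|H\|_\infty\le D/R$. The mean of $\Tr(\mathsf a\mathsf a\dg)^2$ over $G$ is therefore
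\[
\Tr H^2+(\Tr H)^2/R\le2D^2/R .
\]
Take $N=\lceil D/\epsilon R\rceil$ independent samples and form $\mathsf A=N^{-1/2}(\mathsf a_1,\dots,\mathsf a_N)$. This is a $D\times n$ matrix with $D\le n=NR\le2D/\epsilon$. The mean of $\|\mathsf A\mathsf A\dg-I\|^2$ is at most $9\epsilon+2D/RN\le11\epsilon$. In the same way, stack $N$ independent samples of $N^{-1/2}G\dg\Pi_BB/\|B\|$ into an $n\times D$ matrix $\mathsf B$. The same bound holds for $\|\mathsf B\dg\mathsf B-I\|^2$.

The matrix $\mathsf BW\mathsf A$ is an $N\times N$ array of $R\times R$ blocks, each of the form
\[
G\dg\Pi_B(BWA)\Pi_AG'/(N\|A\|\|B\|).
\]
In each block replace $BWA$ by its best approximation of rank $R'$, and call the result $S_W$. The reweighting cancels the denominators $\|A\|\|B\|$, because $A$ and $B$ are independent. The Gaussian factors preserve mean squared norms. So the mean of $\|\mathsf BW\mathsf A-S_W\|^2$ is at most $\epsilon$. Fix a sample for which all five squared errors are at most $25\epsilon$.

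Write $\mathsf A=PV_A$ and $\mathsf B=V_BP'$, with $P,P'\ge0$ and $V_AV_A\dg=V_B\dg V_B=I$. For $p\ge0$, both $(p-1)^2$ and $(p-1)^4$ are at most $(p^2-1)^2$. H\"older's inequality then gives $\|P'WP-W\|\le C\sqrt\epsilon$. Thus
\begin{equation}\label{sketch}
\|V_BWV_A-S_W\|\le C\sqrt\epsilon,\qquad W=I,X,Y.
\end{equation}

\emph{Counting.} Each block of $S_W$ is a product of an $R\times R'$ and an $R'\times R$ matrix. Since $\|S_W\|_2\le C\sqrt D$, their entries can be taken of modulus at most $D$. Rounding real and imaginary parts to multiples of $D^{-5}$ preserves \erf{sketch}, with a larger $C$. The three matrices $S_W$ involve
\[
12N^2RR'\le\frac{48D^2}{\epsilon^2\ln^2D}
\]
real parameters, each with at most $3D^6$ values. Including the choice of $R$ and $R'$, there are only $e^{o(D^2)}$ rounded triples.

\emph{Reconstruction.} Suppose that bad matrices $Y$ and $\tilde Y$ give the same triple. Define the contractions $Z=V_A\tilde V_A\dg$ and $Z'=\tilde V_B\dg V_B$. By \erf{sketch}, the matrices $Z'Z$, $Z'XZ$ and $Z'YZ$ are within $C\sqrt\epsilon$ of $I$, $X$ and $\tilde Y$ respectively. The first relation gives $\|Z'-Z\dg\|^2\le C\sqrt\epsilon$. It also gives $\|Z-Q\|^2\le1-\|Z\|^2\le C\sqrt\epsilon$, where $Q$ is a unitary polar factor of $Z$. Hence, with $\eta=C\epsilon^{1/8}$,
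\[
\|[X,Q]\|\le\eta^2,\qquad\|Q\dg YQ-\tilde Y\|\le\eta^2 .
\]

The first inequality puts $Q$ within $\eta$ of its band part $|a-b|\le\eta D$. These band parts lie in a unit ball of real dimension at most $6\eta D^2$. For small $\eta$, the possible $Q$ are therefore covered by $(3/\eta)^{6\eta D^2}\le e^{D^2}$ sets of diameter $4\eta$. By the second inequality, all bad $\tilde Y$ with this triple lie in $e^{D^2}$ balls of radius $25\eta$.

The Gaussian density is at most $(D/2\pi)^{D^2/2}$, so a $\|\cdot\|$-ball of radius $u$ has probability at most $(eu^2)^{D^2/2}\le(2u)^{D^2}$. Choose $\epsilon$ small enough that also $50\eta\le e^{-2}$. The bad matrices then lie in a set of probability $e^{-D^2+o(D^2)}$.
\end{proof}

The third lemma shows that low rank survives the insertion of a monitored observable. We use standard properties of the Wiener chaos expansion \cite{Nua06}. We also use the bound \cite{Tro15}
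\begin{equation}\label{series}
\EE\Big\|\sum_k\xi_kZ_k\Big\|_\infty^2\le2(1+\ln2D)\sum_k\|Z_k\|_\infty^2
\end{equation}
for fixed $D\times D$ matrices $Z_k$ and independent standard Gaussians $\xi_k$, which extends to Wiener integrals by approximation. The duality step is familiar from the theory of type and cotype \cite{Pis89}.

\begin{lemma}\label{insert}
Fix a deterministic control. Let $A_s$ be independent of the noise after time $s$, with $\EE\|A_s\|^2=1$, and put $A_u=M_{u,s}A_s$. Suppose that $t\ge s+1$, $0<\theta\le1$ and $\EE\,d_R(A_t)^2\le\theta^2$. Then for every $R'>0$ there is $u\in[s,s+1]$ with
\[
\sum_j\EE\,d_{R'}\big(M_{t,u}\check X_j(u)A_u\big)^2\le C\theta+\frac{CR\ln D}{\theta R'} .
\]
\end{lemma}

\begin{proof}
Expand $A_t=\sum_kA^{(k)}$ in Wiener chaoses of the increments on $[s,s+1]$, treating all other randomness as a parameter. The Malliavin derivative is $\nabla_{u,j}A_t=M_{t,u}\check X_j(u)A_u$, and the second derivative has two such insertions. Write $\int$ for $\sum_j\int_s^{s+1}du$. By (F1),
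\[
\sum_kk\,\EE\|A^{(k)}\|^2=\EE\!\int\|\nabla A_t\|^2\le v,\qquad\sum_kk(k-1)\,\EE\|A^{(k)}\|^2\le v^2 .
\]
Let $\mathcal P$ multiply the $k$th chaos by $e^{-\theta k}$. Since $(1-e^{-\theta k})^2\le\theta k$,
\begin{equation}\label{e1}
\EE\!\int\|\nabla(A_t-\mathcal PA_t)\|^2\le\theta(v+v^2).
\end{equation}
Let $\hat A$ be a best rank-$R$ approximation of $A_t$, chosen measurably. Since $ke^{-2\theta k}\le1/\theta$,
\begin{equation}\label{e2}
\EE\!\int\|\nabla\mathcal P(A_t-\hat A)\|^2\le\theta .
\end{equation}

Mehler's formula reads $\mathcal P\hat A(y)=\EE'\hat A(y^\theta)$. Here $y^\theta=e^{-\theta}y+\sqrt{1-e^{-2\theta}}\,y'$, and $\EE'$ averages over an independent copy $y'$ of the increments. For any matrices $Z_{u,j}$, Gaussian integration by parts gives
\[
\int\Tr[Z\dg\nabla\mathcal P\hat A]=(e^{2\theta}-1)^{-1/2}\,\EE'\,\Tr[G\dg\hat A(y^\theta)],\qquad G=\sum_j\int_s^{s+1}Z_{u,j}\,dy'_j(u).
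\]
At fixed $y$, take the supremum over $\int\|Z\|_\infty^2\le1$ and use \erf{series}. Squaring and averaging over $y$ gives
\[
\EE\!\int\|\nabla\mathcal P\hat A\|_1^2\le\frac{C\ln D}\theta\,\EE\|\hat A\|_1^2\le\frac{CRD\ln D}\theta .
\]
By \erf{tail}, $\EE\int d_{R'}(\nabla\mathcal P\hat A)^2\le CR\ln D/\theta R'$. Combining this with Eqs.~(\ref{e1}) and (\ref{e2}) proves the bound on average over $u$, and hence for some $u$.
\end{proof}

From now on fix a $Y$ for which Lemmas~\ref{gap} and \ref{count} hold. Together with Lemma~\ref{insert}, they say that a large drop in rank cannot be almost certain. The last lemma makes repeated drops geometrically unlikely. Define
\[
p(R,T)=\sup\,\EE F_R(M_{T,0}M_{T,0}\dg)/D,
\]
with the supremum over deterministic controls. It is nondecreasing in $R$, and in $T$ by (F1).

\begin{lemma}\label{peel}
There are constants $c_1\in(0,1)$ and $C_1$ with the following property. Let $T\ge1$ be an integer, $\Lambda\ge1$ and $L=(\Lambda T\ln D)^{C_1}$, and suppose $p(R,T)\le\epsilon$. Let $\sigma_0\ge0$ be a random matrix, independent of the noise on $[0,T]$, with $\EE\,\Tr\sigma_0=1$ and $\EE\sigma_0\le\Lambda I/D$. Then for every deterministic control and every integer $j\ge0$, the matrix $\sigma_T=M_{T,0}\sigma_0M_{T,0}\dg$ satisfies
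\begin{equation}\label{geom}
\EE F_{R/L^j}(\sigma_T)\le\EE F_R(\sigma_0)+(1-c_1)^j+C/\ln D .
\end{equation}
\end{lemma}

\begin{proof}
The hypothesis persists when $R$ is decreased, so it suffices to prove and iterate
\begin{equation}\label{step}
\EE F_{R/L}(\sigma_T)\le(1-c_1)\,\EE F_R(\sigma_T)+c_1\EE F_R(\sigma_0)+2/\ln D .
\end{equation}
We may assume $R\ge L$, since otherwise the left side vanishes. Put $\Xi=\Lambda T\ln D$ and
\[
R_1=\lfloor R/(T+1)\rfloor,\qquad R_3=\lfloor R/L\rfloor,\qquad R'=R_3\lceil\ln D\rceil^2,\qquad R_2=R'\lceil\ln D\rceil^2 .
\]

We split the state into pieces, as a bookkeeping device only. Start from $\beta_0^-=\sigma_0$. At each integer time $s=0,\dots,T$, let $\alpha_s$ be the part of $\beta_s^-$ on its top $R_1$ eigenvectors. Put $\beta_s=\beta_s^--\alpha_s$ and $\beta_{s+1}^-=M_{s+1,s}\beta_sM_{s+1,s}\dg$. With $\alpha_{u,s}=M_{u,s}\alpha_sM_{u,s}\dg$, we have
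\[
\sigma_T=\beta_T+\sum_{s=0}^T\alpha_{T,s}.
\]
Let $m_s=\EE\,\Tr\alpha_s$. The last sum has rank at most $R$, so
\begin{equation}\label{mass}
\sum_sm_s\le\EE F_R(\sigma_T),\qquad m_0\le\EE F_R(\sigma_0).
\end{equation}
The eigenvalues of $\beta_s$ are at most $\Tr\beta_s^-/R_1$, whence $\EE\|\beta_s\|_2\le R_1^{-1/2}$. Since $\|\alpha_s\|_2\le\|\beta_s^-\|_2$, fact (F2) gives
\begin{equation}\label{flat}
\EE F_{R_2}(\alpha_{u,s})\le e^{2v(u-s+1)}\sqrt{R_2/R_1}\qquad(u\ge s\ge1).
\end{equation}
Let $\ell=\lceil\kappa^{-1}\ln(\Xi/\epsilon)\rceil$. We have $e^{2v\ell}\le C\,\Xi^{2v/\kappa}$ and $R_2/R_1\le4T\lceil\ln D\rceil^4/L$. So we can choose $C_1$ such that
\begin{equation}\label{choice}
e^{2v(\ell+2)}\sqrt{R_2/R_1}\le\frac\epsilon{T\ln D}.
\end{equation}

We claim that, for a small constant $\theta$ with $\theta^2\le\epsilon$,
\begin{equation}\label{claim}
\EE F_{R_3}(\alpha_{T,s})\le(1-\theta^2)m_s\qquad\text{if }s\ge1\text{ and }m_s\ge\frac1{T\ln D}.
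\end{equation}
If $T\le s+\ell+1$, this follows from Eqs.~(\ref{flat}) and (\ref{choice}). Otherwise put $A_u=M_{u,s}(D\alpha_s/m_s)^{1/2}$, so that $\EE\|A_u\|^2=1$. If the claim fails, then $\EE\,d_{R_3}(A_T)^2\le\theta^2$. Lemma~\ref{insert}, applied from time $s+\ell$, gives $u\in[s+\ell,s+\ell+1]$ with
\[
\sum_j\EE\,d_{R'}\big(M_{T,u}\check X_j(u)A_u\big)^2\le C\theta+\frac C{\theta\ln D}\le\epsilon\min(1,g^2),
\]
once $\theta$ is small and $D$ is large. The matrices $A=U(u)A_u$ and $B=M_{T,u}U\dg(u)$ are independent, and they satisfy $\EE\,d_{R'}(BWA)^2\le\epsilon$ for $W=I,X,Y$.

We check the hypotheses of Lemma~\ref{count}, with $R_2$ in place of $R$. Since $\EE\alpha_s\le\EE\sigma_s\le\Lambda I/D$, we have $0\le\EE A_sA_s\dg\le\Xi I$. Lemma~\ref{gap} gives $\|\EE AA\dg-I\|\le\Xi e^{-\kappa\ell}\le\epsilon$, and (F1) gives $\EE B\dg B=I$. So \erf{iso} holds. Equations~(\ref{flat}) and (\ref{choice}) give the first half of \erf{spread}. The second half follows from $p(R_2,T-u)\le p(R,T)\le\epsilon$. This contradicts Lemma~\ref{count} and proves the claim.

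The pieces with $m_s<1/(T\ln D)$ and $s\ge1$ have total mass at most $1/\ln D$. Also $\EE F_{R_3}(\beta_T)\le\sqrt{R_3/R_1}\le1/\ln D$. By subadditivity,
\[
\EE F_{R_3}(\sigma_T)\le m_0+(1-\theta^2)\sum_{s\ge1}m_s+2/\ln D .
\]
With \erf{mass}, this gives \erf{step} for $c_1=\theta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
By conditioning on the seed we may take the control to be deterministic. By (F1) we may round $T$ up to a power of two.

\emph{Doubling the time.} Fix $j$ with $(1-c_1)^j\le\epsilon/4$. Suppose that $p(R,t)\le\epsilon$ for an integer $t$, with $R\le\epsilon D/4$, and put $L=(t\ln D)^{C_1}$. Start from $I/D$, so that $\EE\sigma_t=I/D$. Apply Lemma~\ref{peel} with $\Lambda=1$ on $[0,t]$, and then on $[t,2t]$ with $R/L^j$ in place of $R$. This gives
\[
p(R/L^{2j},2t)\le R/D+2(1-c_1)^j+C/\ln D\le\epsilon .
\]
By (F2), the induction can start at $t=1$ with $R=\epsilon^2e^{-4v}D$. Each doubling lowers $\ln R$ by at most $C\ln(T\ln D)$. So for $T\ge\ln D$,
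\[
p\big(De^{-C\ln^2T},T\big)\le\epsilon .
\]

\emph{Bounded initial states.} Let $\rho_0\le\Lambda I/D$, and take $R=De^{-x_0}$ with $x_0=C\ln^2T+\ln(\Lambda\ln D)$. Then $p(R,T)\le\epsilon$ and $F_R(\rho_0)\le1/\ln D$. The ordered eigenvalues of any state obey $\lambda_i\le1/i$, so
\[
\N(\rho)\le\sum_i\lambda_i\ln(D/i)=\int_0^{\ln D}F_{De^{-x}}(\rho)\,dx .
\]
Bound the integrand by $1$ for $x\le x_0$, and its mean by \erf{geom} beyond. The result is
\begin{equation}\label{bounded}
\E\,\N(\rho_T)\le x_0+\frac{C_1}{c_1}\ln(\Lambda T\ln D)+C\le C(\ln\Lambda+\ln^2T).
\end{equation}

\emph{General initial states.} Group the eigenvalues $\lambda$ of $\rho_0$ according to $k=\max(0,\lceil\ln D\lambda\rceil)$. This writes $\rho_0=\sum_k\mu_k\rho^{(k)}$, with states $\rho^{(k)}\le(e^k/\mu_k)I/D$. Eigenvalues below $1/D$ contribute at least $-1/e$ to $\N(\rho_0)$, so $\sum_kk\mu_k\le\N(\rho_0)+2$. Comparison with a geometric distribution gives $\sum_k\mu_k\ln(1/\mu_k)\le\sum_kk\mu_k+1$. The homogeneous extension of $\N$ is subadditive and $\sigma_T$ is linear in $\rho_0$. Averaging \erf{bounded} over $k$ therefore proves \erf{main}. The bound on the purification time follows from \erf{fano} and (F1).
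\end{proof}

The same proof covers any further monitored Hermitian observables, with constants depending on $g$ and on $\sum_j\|X_j\|_\infty^2$. They only strengthen Lemma~\ref{gap}, and they enter the rest of the argument through $v$.

\section{Second result: Rounds of Feedback}
Theorem~\ref{t1}(i) consults the record continually, and Theorem~\ref{t2} shows that consulting it only at the end is not enough. The number of rounds actually needed grows with $D$, but very slowly.

\begin{theo}\label{t3}
Fix $g>0$ and let $\rho_0=I/D$.

(i) With high probability, every $r$-round protocol of duration $T\ge\ln D$ satisfies $\E\,\N(\rho_T)\le C^r\ln^2T$. Hence, for each fixed $m$ and all sufficiently large $D$, purification in time $(\ln D)^m$ requires $r\ge c\ln\ln D$.

(ii) For every $Y$ with $\|Y\|_\infty\le3$, there is a protocol with $O(\ln\ln D)$ rounds and duration $O(\ln D)$ such that $\E\lambda_{\max}(\rho_T)\to1$ as $D\to\infty$.
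\end{theo}

\begin{proof}[Proof of (i)]
Given the seed and the record up to $t_i$, the next round is open-loop with initial state $\rho_{t_i}$. Extending it to duration $T$ can only increase $\E\N$, by (F1). Theorem~\ref{t2} thus gives $\E\N(\rho_{t_{i+1}})\le C[\E\N(\rho_{t_i})+\ln^2T]$. Iterate this, enlarge $C$, and use \erf{fano}.
\end{proof}

Part (ii) rests on the following idea. A state known to occupy a fraction $e^{-K}$ of the space has enough room to absorb the back-action for a time of order $K$. During that time we can spell out a label of $cK$ bits to the detector, by steering each part of the state between high and low values of $X$. The construction combines random coding with sequential projective tests as in Ref.~\cite{Sen12}, here carried out by unitaries.

\begin{lemma}\label{round}
There are positive constants $a$ and $K_0$ such that, for $K\ge K_0$ and any state $\rho$ of rank at most $De^{-K}$, some randomized open-loop control of fixed duration at most $K$ gives a final state $\rho'$ with
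\[
\E F_{\max(1,\,De^{-(1+a)K})}(\rho')\ge1-e^{-aK}.
\]
\end{lemma}

\begin{proof}
We work in the laboratory frame. Let $\mathbb H_\pm$ be spanned by the $\lfloor D/2\rfloor$ highest and lowest eigenvectors of $X$. Their maximally mixed states $\pi_\pm$ have $\pm\Tr[X\pi_\pm]\ge1/4$.

A \emph{step} is uncontrolled monitoring for a time $\delta\le1$, and its \emph{bit} is the sign of the increment of $y_1$. Starting from a state $\pi$, we have $\Tr\sigma_\delta=1+2\sum_j\Tr[X_j\pi]\,y_j(\delta)$, up to an error of root-mean-square size $C\delta$. So the bit is $+$ with probability $\frac12+2\,\Tr[X\pi]\sqrt{\delta/2\pi}+O(\delta)$. Fix $\delta$ so small that $\pi_\pm$ gives the bit $\pm$ with probability at least $\frac12+\zeta$, for a constant $\zeta>0$.

Let $\mathcal E$ be the averaged channel of one step. Expanding the exponential in (F3) writes $\mathcal E(\omega)$ as a sum of terms $Z\omega Z'$. At order $k$ there are at most $6^k$ terms, each with $\|Z\|_\infty\|Z'\|_\infty\le v^k/k!$. The sum of the square roots of the singular values is subadditive \cite{Bha97}, so
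\begin{equation}\label{root}
\Tr\sqrt{\mathcal E(\omega)}\le C_2\,\Tr\sqrt\omega .
\end{equation}

We use $n=\lfloor a_1K\rfloor$ steps and $N=\lceil e^{\zeta^2n/4}\rceil$ labels, where $a_1\le1$ is so small that $C_2^n$ and $N$ are at most $e^{K/8}$. Put $R=De^{-K}$ and $R_*=De^{-K/2}$. For large $K$ we have $R\le NR_*\le D/8$. Write $\rho=\sum_wp_w\rho_w$, using at most $N$ states with orthogonal supports and ranks at most $\lceil R/N\rceil$. Give each label an independent uniform word $c_w\in\{+,-\}^n$.

\emph{The control.} We define the pulses together with auxiliary subnormalized states $\omega_w$. Before step $q$, these have orthogonal supports of total dimension at most $D/8$, and $\omega_w$ is supported in $\mathbb H_{c_w(q)}$. For $q=1$ they are the images of the $\rho_w$ under an initial unitary.

Apply independent Haar unitaries on $\mathbb H_+$ and $\mathbb H_-$, together called $V$, and perform a step. Put $\nu_w=\mathcal E(V\omega_wV\dg)$. Let $P_w$ project onto its eigenvalues above $1/R_*$, so that $P_w$ has rank at most $R_*$. Define
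\[
Q_w=P_w(I-P_{w-1})\cdots(I-P_1),\qquad\text{so that}\quad\sum_wQ_w\dg Q_w\le I .
\]
If $q<n$, choose isometries $\iota_w$ from the ranges of the $P_w$ into $\mathbb H_{c_w(q+1)}$, with orthogonal images. The operator $\mathsf T=\sum_w\iota_wQ_w$ is a contraction. Apply a unitary polar factor $\mathsf U$ of $\mathsf T$, and take $\iota_wQ_w\nu_wQ_w\dg\iota_w\dg$ as the new $\omega_w$. None of these choices uses the record.

\emph{Comparison with an ideal process.} For input $\rho_w$, define the ideal process by replacing each $\mathsf U$ by $\iota_wQ_w$. Contractions do not increase $\Tr\sqrt\omega$, so \erf{root} gives
\[
\Tr[(I-P_w)\nu_w]\le R_*^{-1/2}\,\Tr\sqrt{\nu_w}\le C_2^n\sqrt{R/R_*}\le e^{-K/8}.
\]
Let $w'\ne w$. Given the action of $V$ on the support of $\omega_w$, the mean of $V\omega_{w'}V\dg$ is at most $I/(\lfloor D/2\rfloor-D/8)\le4I/D$. The channel $\mathcal E$ fixes $I$, and $P_{w'}\le R_*\nu_{w'}$. So the mean of $\Tr[P_{w'}\nu_w]$ is at most $4e^{-K/2}$.

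Purify the input and dilate each step to an isometry that records its bit. Let $\psi$ be the ideal vector after a step, whose system marginal is $\nu_w$. Telescoping gives
\[
\|\psi-Q_w\psi\|_2\le\|(I-P_w)\psi\|_2+\sum_{w'<w}\|P_{w'}\psi\|_2,
\]
and the right side has mean at most $3e^{-K/16}$. Both $\|(\mathsf U-\mathsf T)\psi\|_2^2$ and $\|(\mathsf T-\iota_wQ_w)\psi\|_2^2$ are at most $\|\psi\|_2^2-\|Q_w\psi\|_2^2\le2\|\psi-Q_w\psi\|_2$. Hence the mean of $\|(\mathsf U-\iota_wQ_w)\psi\|_2$ is at most $5e^{-K/32}$. These errors add over the steps, so mean probabilities in the real and ideal processes differ by at most $10ne^{-K/32}$.

\emph{Decoding.} Fix the words and consider the ideal probability of a bit string, averaged over the $V$'s. The last $V$ turns its input into a multiple of $\pi_{c_w(n)}$, and dropping the preceding contraction can only increase that multiple. Continuing backwards, the probability is at most that of independent bits produced by $\pi_{c_w(1)},\dots,\pi_{c_w(n)}$.

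Let $\hat w$ be a label whose word agrees with the bits most often. Hoeffding's inequality, at the threshold $(1+\zeta)n/2$, bounds the ideal error probability by $Ne^{-\zeta^2n/2}$ on average over the words. The real error probability is thus at most $2e^{-\zeta^2n/4}+10ne^{-K/32}$.

Finally, the unnormalized final state dominates the evolved component $p_{\hat w}\rho_{\hat w}$. That component has rank at most $\lceil R/N\rceil\le\max(1,2R/N)$, and its mean trace is the probability of correct decoding. The lemma follows for small $a$ and large $K_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}(ii)]
In the first round, apply sufficiently frequent Haar pulses for a time $\ln D$. Put $K_1=\frac12\ln\ln D$. By Theorem~\ref{t1}(ii) and \erf{tail} with $Z=\sqrt\rho$, we then have $\E F_{De^{-K_1}}\ge1-14/\sqrt{\ln D}$.

Let $K_{i+1}=(1+a)K_i$. As long as $K_i<\ln D$, run a further round with the control of Lemma~\ref{round}, designed for the normalized part of the current state on its top $\lfloor De^{-K_i}\rfloor$ eigenvectors. By monotonicity of $F_R$, this round loses at most a fraction $e^{-aK_i}$ of the mean captured weight. After $O(\ln\ln D)$ rounds the rank has fallen to one. The total time is at most $\ln D+\sum_iK_i=O(\ln D)$, and $\sum_ie^{-aK_i}\to0$.
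\end{proof}

\medskip
To summarize, open-loop control matches the logarithmic purification time of feedback when $J_z$ alone is monitored. A second, Gaussian random observable of any fixed relative strength changes this for large $D$. Feedback still removes almost all of the entropy $\ln D$ in time $O(\ln D)$, while any open-loop control removes only $O[(\ln\ln D)^2]$ in that time. Closing the gap takes $\Theta(\ln\ln D)$ rounds of feedback.

We have not determined the exact open-loop rate. For $\ln D\le T\le D$, the best entropy reduction lies between $\ln T-O(1)$ and $O(\ln^2T)$, and the purification time lies between $\exp(c\sqrt{\ln D})$ and $O(D)$. We expect the reduction to be of order $\ln T$, which would make the time a power of $D$. It also remains to find an explicit pair of observables with this behavior, and to treat a loop with fixed latency, since each round in Theorem~\ref{t3}(ii) starts from an up-to-date state.

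\end{document}
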